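# A Sharp Lower Bound for the $l_0$-RLS Adaptive Filter with Maximum-Length Sequence Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** For white input of unit power, the existing analysis of the $l_0$-RLS filter gives its $Z$ zero taps a steady state mean square deviation of order $(1-\lambda)^2Z(\sigma_v^2/\kappa+\kappa)^2$. Here $\lambda$ is the forgetting factor, $\sigma_v^2$ the noise power and $\kappa$ the attraction strength. We show that this law fails for input correlations as small as $1/N$, where $N$ is the filter length. For a maximum-length sequence of period $N$, and $Z\ge 3N/4$, the true order is $(1-\lambda)^2Z(\sigma_v^2/\kappa+Z\kappa)^2$. Even the best admissible attraction strength therefore loses a factor of order $Z$. The results concern the exact algorithm as $\lambda\to1$ with $N$ fixed. They assume white Gaussian noise, nonzero taps outside the attraction range, and a stability bound on the regularization parameter.

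**Index terms:** Sparse systems, $l_0$-RLS, maximum-length sequences, mean square deviation, lower bound.

## I. Introduction

The $l_0$-RLS filter of Eksioglu and Tanc [1] adds the zero attractor of the $l_0$-LMS filter [2] to the recursive least squares (RLS) update. Das, Mukhopadhyay and Chakraborty [3], [4] computed its steady state mean square deviation (MSD) by the method of Su et al. [5], assuming white input and Gaussian zero taps. In their formula the MSD of the zero taps is quadratic in $1-\lambda$ and linear in the number $Z$ of those taps. It is argued in [4] that whiteness costs no generality. For coloured input, the closest work known to us is that of Gao et al. [6] on the $l_1$-RLS. It gives approximate moment recursions under a joint Gaussian assumption, but no lower bound.

This paper asks how far the result of [3] extends beyond exactly white input. We test it on the maximum-length sequence (MLS), a standard substitute for white noise in system identification [7], with period equal to the filter length. With long memory, this input costs conventional RLS less than a factor of two in MSD. Under the assumptions of Section III, and as $\lambda\to1$, we prove the following for the $l_0$-RLS.

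- Theorem 1 bounds the mean absolute deviation of the zero taps for periodic inputs. It confirms the order of the formula in [3] for white periodic inputs of bounded amplitude.
- Theorem 2, the main result, determines the zero-tap MSD for an MLS up to absolute constants when $Z\ge3N/4$. At the tuning that is optimal in [3], it exceeds the white-input value by a factor of order $Z^2$. No admissible retuning reduces the loss below order $Z$.
- Theorem 3 gives, for odd $Z$, a high-SNR regime in which the total MSD is at least $Z^2/(64N)$ times that of conventional RLS.

The loss arises because the signs of the zero taps align, and the gain matrix amplifies their sum. A related effect is known in parallel-update neural networks, where one extreme eigenvalue can cause collective oscillation [8]. Our task is to prove that the noisy filter cannot stay in states whose signs nearly cancel.

## II. Brief Review of the Algorithm and the Input

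Let $d(n)=\mathbf x^T(n)\mathbf w_0+v(n)$, with $\mathbf x(n)=[x(n),\dots,x(n-N+1)]^T$. The $l_0$-RLS recursion is
$$
\begin{aligned}
\mathbf w(n)&=\mathbf w(n-1)+\mathbf P(n)\mathbf x(n)\,[d(n)-\mathbf x^T(n)\mathbf w(n-1)]+\beta\mathbf P(n)g(\mathbf w(n-1)),\\
\mathbf P^{-1}(n)&=\lambda\mathbf P^{-1}(n-1)+\mathbf x(n)\mathbf x^T(n).
\end{aligned}\tag{1}
$$
The attractor acts entrywise, with $g(t)=\alpha^2t-\alpha\,\mathrm{sgn}(t)$ for $|t|\le1/\alpha$ and $g(t)=0$ otherwise. Write
$$\mu=1-\lambda,\qquad \kappa=\alpha\beta,\qquad \tilde{\mathbf w}=\mathbf w-\mathbf w_0 .$$
Let $\mathcal C_0$ index the zero taps, with $Z=|\mathcal C_0|$, and let $\mathcal C_L$ index the taps with $|w_{0,k}|>1/\alpha$. For white input of unit power and $\mu\to0$, the zero-tap MSD in [3, Theorem 2] becomes
$$D_0\sim\frac\pi8\,\mu^2Z\left(\frac{\sigma_v^2}{\kappa}+\kappa\right)^2,\tag{2}$$
which is smallest at $\kappa=\sigma_v$.

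By an MLS we mean any $\pm1$ sequence of period $N\ge3$ with $\sum_{n=1}^Nx(n)x(n+j)=-1$ for $j\not\equiv0\pmod N$. Maximal shift register sequences have this property. Summing over $j$ shows that one period sums to $\pm1$. Since (1) is unchanged when both $x$ and $v$ change sign, we take the sum to be $+1$. The autocorrelation matrix then satisfies
$$
\mathbf R=\frac{(N+1)\mathbf I-\mathbf 1\mathbf 1^T}{N},\qquad
\mathbf R^{-1}=\frac{N(\mathbf I+\mathbf 1\mathbf 1^T)}{N+1},\qquad
\mathbf R^{-1}\mathbf x(n)=\frac{N(\mathbf x(n)+\mathbf 1)}{N+1}.\tag{3}
$$
As is well known, an offset removes the correlation. Adding $1/(1+\sqrt{N+1})$ to each sample and multiplying by $\sqrt{N/(N+1)}$ gives $\mathbf R=\mathbf I$.

## III. Convergence Analysis

The following assumptions hold throughout.

1. The input is deterministic and periodic. The average $\mathbf R$ of $\mathbf x(n)\mathbf x^T(n)$ over a period is positive definite.
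2. The noise is i.i.d. $\mathcal N(0,\sigma_v^2)$ with $\sigma_v>0$. The initial values $\mathbf w(-1)$ and $\mathbf P(-1)\succ0$ are deterministic.
3. Every tap belongs to $\mathcal C_0$ or $\mathcal C_L$, and $Z\ge1$.
4. The parameter $\beta\ge0$ is *admissible*, meaning $2\beta\alpha^2\|\mathbf Q_L\|<1$. Here $\mathbf Q_L$ is the principal submatrix of $\mathbf R^{-1}$ on $\mathcal C_L$.

For white input, Assumption 4 is the stability condition $\beta\alpha^2<\sigma_x^2$ of [3] up to a factor of two. For an MLS it follows from $2\beta\alpha^2(|\mathcal C_L|+1)\le1$. It is void if $\mathcal C_L$ is empty. We make no independence or Gaussian assumption on the weights.

Let $\mathbf Q$ be the principal submatrix of $\mathbf R^{-1}$ on $\mathcal C_0$. Let $A_0$, $D_0$ and $D$ be the long-run time averages of
$$\sum_{k\in\mathcal C_0}E|w_k(n)|,\qquad\sum_{k\in\mathcal C_0}Ew_k^2(n),\qquad E\|\tilde{\mathbf w}(n)\|^2 .$$
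If the averages do not converge, any joint limit point may be used. We write $F\asymp G$ if all limit points of $F/G$, as $\lambda\to1$, lie between two positive absolute constants.

### A. The Limiting Recursion

**Lemma 1.** Fix the input, $\mathbf w_0$, $\alpha$ and an admissible $\bar\beta$. Let $\lambda\to1$ along a sequence on which $\beta\in[0,\bar\beta]$ and $\sigma_v$ converge. Use $\kappa,\sigma_v\ge0$ also for the limiting values.

(a) Suppose $D_0=O(\mu^2)$. Along a subsequence, the time-averaged law of $\mathbf u=\mathbf w_{\mathcal C_0}/\mu$ converges to that of a stationary process with
$$\mathbf u(t+1)=\mathbf u(t)-\kappa\mathbf Q\mathbf s(t)+[\mathbf R^{-1}\mathbf x(t+1)]_{\mathcal C_0}\,v(t+1).\tag{4}$$
Here $s_k\in\{0,\pm1\}$, $s_ku_k=|u_k|$ and $E\|\mathbf u\|^2\le\liminf D_0/\mu^2$. The input phase is uniform, and $v(t+1)$ is independent of the past $\mathcal F_t$, which includes the phase. If the limiting $\sigma_v$ is positive, $\mathbf u(t)$ has a density.

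(b) If the limiting $\kappa$ is positive, then $D_0=O(\mu^2)$. In this case $E\|\mathbf u\|^3<\infty$, and along the subsequence $A_0/\mu\to E\|\mathbf u\|_1$ and $D_0/\mu^2\to E\|\mathbf u\|^2$.

*Proof.* Constants in this proof do not depend on $\lambda$ or $n$. By periodicity, $\mathbf P(n)=\mu\mathbf R^{-1}+O(\mu^2)$ for large $n$. Put
$$\boldsymbol\zeta=\mathbf x(n)v(n)+\beta g(\mathbf w(n-1)),\qquad
\mathbf F=\lambda\mathbf P(n)\mathbf P^{-1}(n-1)=\mathbf I+O(\mu).$$
Then $\tilde{\mathbf w}(n)=\mathbf F\tilde{\mathbf w}(n-1)+\mathbf P(n)\boldsymbol\zeta$. Since $\lambda\mathbf P(n)\preceq\mathbf P(n-1)$, the energy $V(n)=\tilde{\mathbf w}^T(n)\mathbf P^{-1}(n)\tilde{\mathbf w}(n)$ satisfies
$$V(n)\le\lambda V(n-1)+2\boldsymbol\zeta^T\mathbf F\tilde{\mathbf w}(n-1)+\boldsymbol\zeta^T\mathbf P(n)\boldsymbol\zeta .$$

On $\mathcal C_0$ we have $w_kg(w_k)\le0$. On $\mathcal C_L$ we have $|g(w_k)|\le\alpha^2|\tilde w_k|$. Hence $\tilde{\mathbf w}^Tg(\mathbf w)\le\alpha^2\|\mathbf Q_L\|\,\tilde{\mathbf w}^T\mathbf R\tilde{\mathbf w}$. Assumption 4 and the boundedness of $g$ now give
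$$V(n)\le(1-c\mu)V(n-1)+\xi_nv(n)+C\mu(1+v^2(n)),$$
where $\xi_n$ depends only on the past and $\xi_n^2\le C\mu V(n-1)$. Raise this to an integer power $j$ and take expectations. Odd powers of $v(n)$ vanish, so
$$EV^j(n)\le(1-c\mu)EV^j(n-1)+C_j\mu\,(1+EV^{j-1}(n-1)).$$
By induction on $j$, $\limsup_nE\|\tilde{\mathbf w}(n)\|^{2j}=O(\mu^j)$.

Also $|g(t)+\alpha\,\mathrm{sgn}(t)|\le\alpha^2|t|$ for all $t$. So the exact $\mathbf u$ obeys (4) with $\mathbf s=\mathrm{sgn}(\mathbf u)$ and an added remainder satisfying
$$\|\mathbf r(n)\|\le C\big(\|\tilde{\mathbf w}(n-1)\|+\mu(1+|v(n)|)\big).\tag{5}$$
This is $O(\sqrt\mu)$ in every $L^j$.

For (a), start the joint process of the phase, $\mathbf u$, $\mathbf s$ and $v$ at a uniform random time in a sufficiently long averaging interval. These laws are tight and asymptotically shift invariant, and $\mathbf r\to0$. Any weak limit therefore satisfies (4), and the moment bound follows from Fatou's lemma. Over one period, $\mathbf u$ changes by an element of a finite set plus a Gaussian vector independent of its starting value. The covariance of that vector is a positive multiple of $\sigma_v^2\mathbf Q$. Thus $\mathbf u$ has a density if $\sigma_v>0$.

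For (b), let $\boldsymbol\Delta$ be the exact increment of $\mathbf u$. Its moments are bounded. The expected increment of $(\mathbf u^T\mathbf Q^{-1}\mathbf u)^2$ is at most
$$-c\kappa E\|\mathbf u\|^3+CE\big[\|\mathbf u\|^3\|\mathbf r\|+\|\mathbf u\|^2\|\boldsymbol\Delta\|^2+\|\boldsymbol\Delta\|^4\big].$$
We have $\|\mathbf r\|\le\epsilon+\|\mathbf r\|^3/\epsilon^2$ for every $\epsilon>0$, and $E[\|\mathbf u\|^3\|\mathbf r\|^3]=O(1)$. With Young's inequality, the display is at most $C-c'E\|\mathbf u\|^3$. Summing over time bounds the average third moment uniformly in $\lambda$. This gives the required uniform integrability. ∎

### B. Mean Absolute Deviation

**Theorem 1.** Fix $\beta>0$ and $\sigma_v$. Under Assumptions 1–4, every limit point $a$ of $A_0/\mu$ as $\lambda\to1$ satisfies
$$\frac\kappa2\min_{\mathbf s\in\{\pm1\}^Z}\mathbf s^T\mathbf Q\mathbf s\ \le\ a-\frac{Z\sigma_v^2}{2\kappa}\ \le\ \frac\kappa2\max_{\mathbf s\in\{\pm1\}^Z}\mathbf s^T\mathbf Q\mathbf s .\tag{6}$$
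Moreover, $\liminf D_0/\mu^2\ge\sigma_v^2\,\mathrm{tr}\,\mathbf Q$. If $\mathbf R=\mathbf I$ and $|x(n)|\le2$, then $D_0\asymp\mu^2Z(\sigma_v^2/\kappa+\kappa)^2$.

*Proof.* We use an energy balance in the manner of [9]. The increment of $\mathbf u^T\mathbf Q^{-1}\mathbf u$ under (4) has mean zero, and the noise term has covariance $\sigma_v^2\mathbf Q$. Therefore
$$2\kappa E\|\mathbf u\|_1=Z\sigma_v^2+\kappa^2E[\mathbf s^T\mathbf Q\mathbf s],\tag{7}$$
which gives (6). The noise term in (4) is orthogonal to the other terms, so $E\|\mathbf u\|^2\ge\sigma_v^2\,\mathrm{tr}\,\mathbf Q$.

For white input, the lower bound follows from (7) and $E\|\mathbf u\|^2\ge(E\|\mathbf u\|_1)^2/Z$. For the upper bound, apply
$$|y+e|^3\le|y|^3+3y|y|e+3|y|e^2+|e|^3\tag{8}$$
to each coordinate. Stationarity gives
$$3\kappa E\|\mathbf u\|^2\le C(\kappa^2+\sigma_v^2)E\|\mathbf u\|_1+CZ(\kappa^3+\sigma_v^3)$$
with $C$ absolute. Substituting (7) finishes the proof. ∎

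Since $\mathbf s^T\mathbf Q\mathbf s\le Z\,\mathrm{tr}\,\mathbf Q$, the choice $\kappa^2=\sigma_v^2/\mathrm{tr}\,\mathbf Q$, whenever admissible, gives
$$A_0^2/Z\le(1+o(1))\,Z\cdot\mu^2\sigma_v^2\,\mathrm{tr}\,\mathbf Q.\tag{9}$$
In the measure $A_0^2/Z$, this tuning stays within a factor $Z$ of the MSD floor in Theorem 1 for every input. The next theorem shows that an MLS forces a factor of that order.

## IV. Steady State Mean Square Performance with MLS Input

**Theorem 2.** Suppose Assumptions 1–4 hold, the input is an MLS of period $N$, and $Z\ge3N/4$. For fixed $\beta>0$ and $\sigma_v$,
$$A_0\asymp\mu Z\left(\frac{\sigma_v^2}\kappa+Z\kappa\right),\qquad D_0\asymp\mu^2Z\left(\frac{\sigma_v^2}\kappa+Z\kappa\right)^2.\tag{10}$$
There is also an absolute $c>0$ such that, for every admissible $\bar\beta$,
$$\liminf_{\lambda\to1}\ \inf_{0\le\beta\le\bar\beta}\ \frac{D_0}{\mu^2}\ \ge\ c\,Z^2\sigma_v^2 .\tag{11}$$

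*Proof.* All constants in this section are absolute, and vectors are restricted to $\mathcal C_0$. In (4), divide $\mathbf u$ by $\sigma_vN/(N+1)$ and $v$ by $\sigma_v$. Put
$$b=\kappa/\sigma_v,\qquad m=\mathbf 1^T\mathbf s,\qquad\rho=1/b+Zb .$$
By (3), the recursion becomes
$$u_k(t+1)=a_k(t)+(1+x_k(t+1))v(t+1),\qquad a_k=u_k-b(s_k+m).\tag{12}$$
Almost surely no $u_k$ or $a_k$ is zero. We have $m(t+1)=M_t(v(t+1))$, where
$$M_t(\xi)=\sum_k\mathrm{sgn}\big(a_k(t)+(1+x_k(t+1))\xi\big)$$
is nondecreasing and $\mathcal F_t$-measurable. Equation (7) now reads
$$E\|\mathbf u\|_1=\frac{N+1}{N}\cdot\frac Z{2b}+\frac b2(Z+Em^2)\le Z\rho.\tag{13}$$

We need a second balance. Let $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^T/Z$. Stationarity of $\|\boldsymbol\Pi\mathbf u\|^2$ gives $2bE[\mathbf u^T\boldsymbol\Pi\mathbf s]\le b^2Z+Z$. Since $\mathbf u^T\boldsymbol\Pi\mathbf s\ge(1-|m|/Z)\|\mathbf u\|_1$,
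$$E\big[(1-|m|/Z)\|\mathbf u\|_1\big]\le\tfrac12Z(b+1/b).\tag{14}$$

**Upper bounds.** The bound on $A_0$ is (13). For $D_0$, put $\mathbf y=(\mathbf I+\mathbf 1\mathbf 1^T)^{-1}\mathbf u$ and $h=\mathbf 1^T\mathbf y$. Then
$$u_k=y_k+h,\qquad\mathbf 1^T\mathbf u=(Z+1)h,$$
so $E|h|\le\rho$ and $E\|\mathbf y\|_1\le2Z\rho$. The increments of $y_k$ and $h$ are $-bs_k$ and $-bm$, plus multiples of $v$ with predictable coefficients bounded by 4.

Apply (8) to $|h|^3+\sum_k|y_k|^3$, and use the elementary inequality
$$(y|y|+h|h|)\,\mathrm{sgn}(y+h)\ge(y+h)^2/2 .$$
This gives
$$bE\|\mathbf u\|^2\le C\big[(1+b^2)Z\rho+(1+b^2Z^2)\rho+Z+b^3Z^3\big]\le C'bZ\rho^2 .$$

**Lower bounds.** It suffices to prove $E\|\mathbf u\|_1\ge cZ\rho$. Both lower bounds in (10) then follow, the second by Cauchy–Schwarz. For (11), take any sequence with $D_0/\mu^2$ bounded and apply Lemma 1 to a subsequence. The limit $\kappa=0$ contradicts (7), and for $\kappa>0$ we have $\rho^2\ge4Z$.

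Let $b_0,\Gamma_0$ be the constants of Lemma 2 below. If $Z<1024$ or $b^2Z<\Gamma_0$, the required bound follows directly from (13). Otherwise it is enough, by (13), to show $E|m|\ge cZ$. We consider three cases.

*Case 1: $b\ge4$.* We reduce the state modulo the step size, a device familiar from the analysis of quantizers [10]. Over $2jN$ steps, $\mathbf y$ changes by an element of $2b\mathbb Z^Z$ plus a Gaussian vector independent of its starting value. That vector has covariance $2j(N+1)(\mathbf I+\mathbf 1\mathbf 1^T)^{-1}$. Letting $j\to\infty$ shows that $\mathbf y$ modulo $2b$ is uniform on the torus. The same holds for $h$ and for $\mathbf u$, which are images of $\mathbf y$ under integer matrices of full row rank.

Define
$$\psi_\pm(u)=\min_{u'\in u+2b\mathbb Z}\big(|u'|\mp u'/2\big).$$
These are triangular waves with range $[0,3b/4]$ and mean $3b/8$. Sum the inequalities $|u_k|\ge\pm u_k/2+\psi_\pm(u_k)$, using the sign of $h$, to get
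$$\|\mathbf u\|_1\ge Y:=\frac Z2\,\mathrm{dist}(h,2b\mathbb Z)+\min_\pm\sum_k\psi_\pm(u_k).$$
Each of the two sums has independent terms and standard deviation below $b\sqrt Z/2$. Hence $EY\ge\frac58bZ-b\sqrt Z$, while $0\le Y\le\frac54bZ$. Inserting $Y$ in (14) gives
$$\frac54E|m|\ge\frac Z8-\sqrt Z-\frac Z{2b^2}\ge\frac Z{16}.$$

*Case 2: $b_0\le b\le4$.* We may assume $\Pr(|m|<Z/2)\ge1/2$. By (14), $\|\mathbf u(t)\|_1\le4Z(b+1/b)$ with probability at least $1/4$. On that event, at least $11Z/12$ indices satisfy $|u_k-bs_k|<r_0$, where $r_0=50(4+1/b_0)$.

If $b|m(t)|\ge r_0$ and $v(t+1)m(t)<0$, all these indices have the same sign at time $t+1$. Then $|m(t+1)|\ge5Z/6$.

If $b|m(t)|<r_0$, these indices have $|a_k|<2r_0$. Fewer than $N/2\le2Z/3$ indices have $x_k(t+1)=-1$, so at least $Z/4$ of them have $x_k(t+1)=1$. Thus $M_t(r_0)-M_t(-r_0)\ge Z/2$.

In both situations, $|m(t+1)|\ge Z/4$ with conditional probability at least $\Pr(v\ge r_0)$.

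*Case 3: $b\le b_0$.* This is Lemma 2. ∎

**Lemma 2.** In the setting of Theorem 2, there are absolute constants $b_0\in(0,1)$ and $\Gamma_0\ge1$ such that, if $b\le b_0$ and $\Gamma:=b^2Z\ge\Gamma_0$, the stationary process (12) satisfies
$$q:=\Pr(|m|\ge Z/2)\ge1/4 .$$

One scalar noise drives all the taps, so they are not independent. In place of independence we use the Brascamp–Lieb inequality in the form of Chen, Dafnis and Paouris [11, Theorem 1(i)]. It states that if $(G_k)$ is a centred Gaussian vector with all variances $\tau$ and covariance at most $p\tau\mathbf I$, then for measurable $F_k\ge0$,
$$E\prod_kF_k(G_k)\le\prod_k\big(EF_k(G_k)^p\big)^{1/p}.\tag{15}$$

*Proof.* Put
$$T=\lfloor b^{-2}\rfloor,\quad L=70,\quad\ell=\sqrt{\log(1/b)},\quad H=C_1\ell,\quad J=2H/b,\quad K=(4C_1+2)^2 .$$
The integer $C_1\ge9$ is fixed in Step 2. After that, $\Gamma_0$ is taken large and $b_0$ small. The symbol $o(1)$ refers to $b\to0$, uniformly in the input and in $Z$. We have $K\le T\le N$. By (3), over any run of at most $N$ consecutive times,
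$$\sum_t\mathbf x(t)\mathbf x^T(t)\preceq(N+1)\mathbf I\preceq2Z\,\mathbf I.\tag{16}$$

Write $u_k=z_k-\theta$, where $\theta(0)=0$ and
$$
\begin{aligned}
z_k(t+1)&=z_k(t)-bs_k(t)+x_k(t+1)v(t+1),\\
\theta(t+1)&=\theta(t)+bm(t)-v(t+1).
\end{aligned}
$$
Thus $s_k$ records on which side of the threshold $\theta$ the point $z_k$ lies. Call a time *balanced* if $|m|<Z/2$.

**Step 1: the points stay confined.** Let $\mathcal G_1$ be the event that $\|\mathbf z(t)\|_1\le LZ/b$ for all $0\le t\le2T$. By (14), the probability that time 0 is balanced and $\|\mathbf u(0)\|_1>20Z/b$ is at most $0.1$. By Doob's inequality,
$$E\max_{t\le2T}|z_k(t)-z_k(0)|\le2Tb+2\sqrt{2T}\le5/b .$$
Markov's inequality for the sum over $k$ then gives $\Pr(\mathcal G_1)\ge0.8-q$.

Let $\mathcal G_2$ be the event that $|v(t)|\le H/4$ for $1\le t\le2T$. Its probability is $1-o(1)$.

**Step 2: the points leave no gaps.** For $\omega\in\{\pm1\}^K$ let
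$$\mathcal B_{t,\omega}=\Big\{k:\sum_{i=1}^K\omega_ix_k(t+i)\le K/2\Big\}.$$
This set is $\mathcal F_0$-measurable. By (16), the squares of the displayed sums add up over $k$ to at most $2ZK$. Hence $|\mathcal B_{t,\omega}|\ge Z-8Z/K\ge3Z/4$.

Let $\mathcal G_3$ be the event that
$$\#\{k\in\mathcal B_{t,\omega}:z_k(t)\in I\}\ge d_0Zb|I|\tag{17}$$
for all $T\le t\le2T$, all $\omega$, and all intervals $I\subset[-10L/b,10L/b]$ with $|I|\ge H$. We claim that $\Pr(\mathcal G_1\setminus\mathcal G_3)=o(1)$ for suitable absolute $d_0>0$ and $C_1$.

Fix $t$, $\omega$ and an open cell of length $\delta=H/3$ in this window, with centre $y_0$. Set $\tau_j=4^j\lfloor\delta/(4b)\rfloor$. Let $j_*$ be the last index with $b\sqrt{\tau_j}\le1/16$. Going backward in time, set $t_0=t$ and $t_{j+1}=t_j-\tau_j$ for $j\le j_*$. These blocks have total length at most $T$.

With $\varphi_\tau$ the $\mathcal N(0,\tau)$ density, define
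$$f_0=1_{(-\delta/2,\delta/2)},\qquad\hat f_j(y)=f_j(|y|+b\tau_j),\qquad f_{j+1}=\hat f_j*\varphi_{\tau_j}.$$
These functions take values in $[0,1]$, are even, and are nonincreasing in $|y|$.

We first bound $f_{j_*+1}$ from below. We have $\int f_1\ge\delta/2$. For $j\ge1$, $f_j(0)\le\tau_j^{-1/2}\int f_j$, so
$$\int f_{j+1}\ge(1-2b\sqrt{\tau_j})\int f_j .$$
Since $\sum_{j\le j_*}2b\sqrt{\tau_j}\le1/4$, it follows that $\int\hat f_{j_*}\ge3\delta/8$. Also $\hat f_{j_*}\le f_0*\varphi_{\tau_0+\dots+\tau_{j_*-1}}$. By Chebyshev's inequality, this upper bound has mass at most $\delta/8$ outside $[-1/b,1/b]$. So $\hat f_{j_*}$ has mass at least $\delta/4$ inside that interval. As $1/32<b\sqrt{\tau_{j_*}}\le1/16$, there is an absolute $c_1>0$ with
$$f_{j_*+1}(y)\ge2c_1b\delta\qquad\text{for }|y|\le14L/b .$$

Put $S_j=\sum_{k\in\mathcal B_{t,\omega}}f_j(z_k(t_j)-y_0)$, so that $S_0$ counts the points in the cell. On $\mathcal G_1$, at least $Z/2$ indices of $\mathcal B_{t,\omega}$ have $|z_k(t_{j_*+1})|\le4L/b$. Hence $S_{j_*+1}\ge c_1Zb\delta$ on $\mathcal G_1$.

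From time $t_{j+1}$ to time $t_j$, the sign terms move each $z_k$ by at most $b\tau_j$. Therefore
$$S_j\ge\sum_{k\in\mathcal B_{t,\omega}}\hat f_j\big(z_k(t_{j+1})-y_0+G_k\big),$$
where $G_k$ is the noise accumulated in the block. Given $\mathcal F_{t_{j+1}}$, (16) shows that (15) applies with $p_j=2Z/\tau_j$. For $X\in[0,1]$ and $a>0$ we have $Ee^{-aX}\le\exp(-a(1-a/2)EX)$. Consequently, for $\eta>0$,
$$E[e^{-\eta S_j}\mid\mathcal F_{t_{j+1}}]\le\exp\big(-\eta(1-\eta p_j/2)S_{j+1}\big).$$
Iterate this, starting from $\eta=1/p_0$. The $j$th step multiplies $\eta$ by at least $1-4^{-j}/2$, and the product of these factors is at least $1/3$. Markov's inequality, conditional on $\mathcal F_{t_{j_*+1}}$, gives
$$\Pr\big(S_0\le c_1Zb\delta/6,\ S_{j_*+1}\ge c_1Zb\delta\big)\le\exp\Big(-\frac{c_1Zb\delta}{6p_0}\Big)\le e^{-c_2H^2},$$
where $c_2>0$ does not depend on $C_1$.

Choose $C_1$ with $c_2C_1^2\ge4$. Take a union bound over the $O(2^Kb^{-3})$ choices of $t$, $\omega$ and a cell from a grid of mesh $\delta$. An interval with $|I|\ge H$ contains at least $|I|/H$ cells. The claim follows with $d_0=c_1/18$.

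**Step 3: an imbalance grows and persists.** In this step we work on $\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$, at times in $[T,2T]$. We prove that
$$\text{if }T\text{ and }2T\text{ are balanced, then }|m(t)|\le J\text{ and }|\theta(t)|<4L/b\text{ for }T\le t\le3T/2.\tag{18}$$

Put $\Theta=b\theta$ and $\bar m=m/Z$. With a prime denoting the next time, $|\Theta'-\Theta-\Gamma\bar m|\le1$. The event $\mathcal G_1$ implies
$$-\mathrm{sgn}(\Theta)\,\bar m\ge1-2L/|\Theta|.\tag{19}$$
In particular, $|\Theta|<4L$ at balanced times.

We first show that the condition
$$|\bar m|\ge1/2,\qquad|\Theta|\le\Gamma-8L\tag{20}$$
is preserved. By (19), it is enough to deduce $4L\le|\Theta'|\le\Gamma-8L$.

- Suppose $|\Theta|\le9L$. By (17), at least $d_0Z$ points lie on each side of $\theta$, so $|\bar m|\le1-2d_0$. Thus $\Gamma/2-10L\le|\Theta'|\le(1-2d_0)\Gamma+10L$. This suffices for large $\Gamma$.
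- Otherwise, by symmetry, let $\Theta=-r$ with $9L\le r\le\Gamma-8L$. Then $\Theta'\le\Gamma-8L$, and (19) gives $\Theta'\ge\Gamma-r-2L\Gamma/r-1$. This lower bound is concave in $r$. For large $\Gamma$ it is at least $4L$ at both endpoints.

An unbalanced time that follows a balanced one satisfies (20), because then $|\Theta'|\le\Gamma/2+4L+1$. So if $T$ and $2T$ are balanced, all times between them are balanced.

Assume this, and suppose $m=m(t)>J$ for some $t<2T$. By (12), every $u_k$ decreases by at least $bm-b-H/2\ge bm/2$. The interval $(\theta,\theta+bm/2)$ lies between $\theta$ and $\theta'$, so (17) applies to it. It contains at least $d_0\Gamma m/2$ points, all of which change sign. Hence $m'\le m-d_0\Gamma m\le-2m$ for large $\Gamma$. The case $m<-J$ is symmetric.

Once $|m|$ exceeds $J$, it therefore at least doubles at each step. But $b|m|\le|\theta'-\theta|+H/4\le9L/b$ at all times before $2T$. For small $b$, doubling cannot continue for $T/2-1$ steps. This proves (18).

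**Step 4: the noise creates an imbalance.** Call $t$ *ready* if $|m(t)|\le J$ and, for every $\omega$, each of $(-H,0)$ and $(0,H)$ contains $u_k(t)$ for at least $d_0\Gamma J/2$ indices of $\mathcal B_{t,\omega}$. This event belongs to $\mathcal F_t$. We claim that at a ready time,
$$\Pr\Big(\max_{1\le i\le K}|m(t+i)|>J\ \Big|\ \mathcal F_t\Big)\ge b^{3/2}.\tag{21}$$

By the pigeonhole principle, there is a pattern $\omega$ such that at least $2^{-K}d_0\Gamma J/2$ indices have $u_k(t)\in(-H,0)$ and $x_k(t+i)=\omega_i$ for $1\le i\le K$. Call this set of indices $\mathcal A_-$. Let $\mathcal A_+$ consist of the indices $l\in\mathcal B_{t,\omega}$ with $u_l(t)\in(0,H)$. For large $\Gamma_0$, both sets have more than $7KJ$ elements.

Let $\mathcal E$ be the event that $|v(t+i)-\omega_i\ell/\sqrt K|\le1$ for $1\le i\le K$. Its conditional probability is $b^{1/2+o(1)}$. On $\mathcal E$ we have $|v(t+i)|<\ell$. Also, for $k\in\mathcal A_-$ and $l\in\mathcal A_+$,
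$$u_k(t+K)-u_l(t+K)\ge-2H+\tfrac12\ell\sqrt K-4K=\ell-4K>2b.\tag{22}$$

Call a time $n$ *safe* if $|M_n(\xi)|\le J$ for all $|\xi|\le\ell$. Suppose that $\mathcal E$ occurs and that $t,\dots,t+K-1$ are all safe. Then $|m|\le J$ throughout these times. At each such time $n$, mark an index $k$ in the following cases.

(i) $x_k(n+1)=1$ and $|a_k(n)|<2\ell$. Each such index adds 2 to $M_n(\ell)-M_n(-\ell)$, so there are at most $J$ of them.

(ii) $m(n)\ne0$ and $\mathrm{sgn}\,a_k(n)\ne s_k(n)$. These sign changes all go in one direction, because $m(s_k+m)\ge0$. Their number is $|M_n(0)-m(n)|/2\le J$.

(iii) $n+1<t+K$, $m(n)=0\ne m(n+1)$ and $|u_k(n)|<b$. Let $\nu$ be the number of these indices. They are exactly the indices for which $a_k(n)$ and $u_k(n)$ differ in sign. The signs of their $a_k(n)$ therefore sum to $M_n(0)/2$, and at least $\nu/2-J/4$ of those signs agree with that of $m(n+1)$. Each of the latter indices falls under (i) at time $n$ or under (ii) at time $n+1$. Hence $\nu\le5J$.

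At most $7KJ$ indices are marked in total. An unmarked index can change sign only at a time with $m(n)=0$ and $|u_k(n)|<b$. At such a time $|a_k(n)|<b$, so (i) forces $u_k(n+1)=a_k(n)$. By (iii), either $m(n+1)=0$ or $n+1=t+K$. By induction, $u_k$ stays in $(-b,b)$ until time $t+K$.

Every unmarked index thus ends with its initial sign or inside $(-b,b)$. Choosing unmarked $k\in\mathcal A_-$ and $l\in\mathcal A_+$ contradicts (22).

So on $\mathcal E$ one of the $K$ times is unsafe. The first unsafe time $n\ge t$ is a stopping time. Since $M_n$ is monotone, $|m(n+1)|>J$ then has conditional probability at least $\Pr(v\ge\ell)=b^{1/2+o(1)}$. The probability in (21) is therefore at least $b^{1+o(1)}$, which proves (21).

**Step 5: conclusion.** Apply (21) to consecutive blocks of $K$ steps. The probability that all times in $[T,3T/2]$ are ready is at most
$$(1-b^{3/2})^{\lfloor T/(2K)\rfloor}=o(1).$$
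On the other hand, $ZbH=\Gamma J/2$. By (17) and (18), all these times are ready whenever $\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$ occurs and $T$ and $2T$ are balanced. That event has probability at least $0.8-3q-o(1)$. Hence $q\ge1/4$ for small $b_0$. ∎

Compare (11) with the white case of Theorem 1, and suppose $\kappa=\sigma_v$ is admissible for the whitened input. The offset of Section II, of size about $N^{-1/2}$, then lowers the best attainable zero-tap MSD by a factor of at least order $Z$. The constants obtained in Theorem 2 are not numerically useful. The theorem identifies orders of growth only.

## V. Total Mean Square Deviation at High SNR

At fixed SNR, large taps contribute a term of order $\mu$ to the total MSD [3]. When such taps are present, $D_0$ is of lower order as $\lambda\to1$. The following theorem gives a regime in which the alignment of signs affects the leading term.

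**Theorem 3.** Suppose Assumptions 1–4 hold, the input is an MLS of period $N$, and $Z$ is odd. Fix $\beta>0$ and let $\sigma_v^2=\mu\kappa^2Z$. Then
$$\liminf_{\lambda\to1}\frac D{\mu^2}\ge\frac{\kappa^2Z^3}{64},\qquad\liminf_{\lambda\to1}\frac D{D_{\rm RLS}}\ge\frac{Z^2}{64N},$$
where $D_{\rm RLS}$ is the MSD of conventional RLS with the same data and forgetting factor.

*Proof.* Take a sequence on which $D/\mu^2$ has a finite limit, and apply Lemma 1. With $\kappa'=\kappa N/(N+1)$, the limiting recursion has no noise:
$$\mathbf u(t+1)=\mathbf u(t)-\kappa'\big(\mathbf s(t)+m(t)\mathbf 1\big),\qquad m=\mathbf 1^T\mathbf s .$$

We first exclude $u_k=0$. Since $D=O(\mu^2)$, (5) shows that $E\|\mathbf r\|$ has time average $O(\mu)$. Fix a small $\epsilon>0$. Over $\lceil\epsilon^4/\mu\rceil$ steps, the exact $u_k$ changes by three terms:

- an integer multiple of $\kappa'$;
- a Gaussian variable, independent of the starting value, with standard deviation of order $\epsilon^2$;
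- a remainder whose time-averaged mean absolute value is $O(\epsilon^4)$.

The time-averaged probability that $|u_k|<\epsilon^3$ is therefore $O(\epsilon)$. Hence $u_k\ne0$ almost surely in the limit, and $m$ is odd.

If $m(t)\ge1$, then $u_k(t+1)>0$ requires $u_k(t)>2\kappa'$. The case $m(t)\le-1$ is symmetric. Thus
$$\|\mathbf u(t)\|_1\ge\kappa'(Z-|m(t+1)|).$$
Without noise, the argument for (14) gives $E[(1-|m|/Z)\|\mathbf u\|_1]\le\kappa'Z/2$. Together these yield $1-2E|m|/Z\le1/2$, so $E|m|\ge Z/4$.

The increment of $\mathbf 1^T\mathbf u$ has absolute value $\kappa'(Z+1)|m|\ge\kappa Z|m|$. Therefore $E\|\mathbf u\|_1\ge\kappa Z^2/8$, and $E\|\mathbf u\|^2\ge\kappa^2Z^3/64$. This proves the first bound.

For $\beta=0$, the error is $\mathbf P(n)\sum_j\lambda^j\mathbf x(n-j)v(n-j)$ up to a vanishing transient. Hence $D_{\rm RLS}\sim\frac12\mu\sigma_v^2\,\mathrm{tr}\,\mathbf R^{-1}$. Since $\mathrm{tr}\,\mathbf R^{-1}<2N$, the second bound follows. ∎

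For white input and the same parameters, the formula of [3] gives $D/D_{\rm RLS}\to(|\mathcal C_L|+\pi/4)/N$. With a fixed even number of large taps, replacing white input by an MLS thus turns a predicted gain of order $N$ over RLS into a loss of at least order $N$.
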